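\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[lem]{Definition}
\newtheorem{example}[lem]{Example}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dep}{dep}

\title{Stable Sparse Reconstruction at the Uniqueness Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
All $s$-sparse vectors in $\mathbb{R}^N$ are determined by $2s$ suitable linear measurements. The classical ways of reconstructing them from so few measurements take exponential time or amplify noise exponentially, while $\ell_1$ minimization needs on the order of $s\log(N/s)$ measurements. We construct block matrices with $2s+\epsilon N$ rows from which every $s$-sparse vector is reconstructed in polynomial time, with a noise amplification that depends only on $\epsilon$. The factor $2$ is optimal and the term $\epsilon N$ cannot be removed. When errors are measured in $\ell_1$, the matrices are explicit and have entries $0$ and $1$. A second construction uses $O(s)$ rows at every sparsity and loses only $O(\log^3(2N/s))$ bits of precision. As an application, we obtain codes over the real numbers that are stably and efficiently decodable up to the Singleton bound.
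\end{abstract}

\maketitle

\section{Introduction and Motivation}

Au-Yeung \cite{AY} studied $m\times N$ sensing matrices of the form
\[ [\,D_1W \mid D_2W \mid \cdots \mid D_bW\,], \]
where $W$ consists of columns of a Hadamard--Walsh matrix and the $D_j$ are random diagonal matrices with small integer entries. The signal is cut into $b$ pieces, one for each sensor. Each sensor applies a common transform followed by its own scrambler, and the outputs are added. After normalization, such a matrix has the restricted isometry property (RIP) of order $s$ when $m\ge Cs\log^4N$. We ask how few measurements this architecture needs if the transform and the scramblers may be chosen freely. The answer is smaller than the theory of restricted isometries would suggest.

A matrix that distinguishes all $s$-sparse vectors, where $2s\le N$, has at least $2s$ rows. There are three classical methods of reconstruction. Exhaustive search works near this limit, but is slow. Prony's method is fast and needs just $2s$ consecutive Fourier coefficients, but for clustered supports these measurements are exponentially ill-conditioned \cite{Barnett}. Finally, $\ell_1$ minimization is fast and tolerates noise \cite{CRT}, but it requires $m\ge cs\log(N/s)$ whatever the matrix \cite{FPRU}. The question is whether the logarithm is the price of asking for speed and stability together.

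\begin{defn}
Let $p\in\{1,2\}$, and let $\|A\|$ be the operator norm of $A\ne0$ on $\ell_p$. A decoder $\Delta$ for $A$ is \emph{$(s,\kappa)$-stable in $\ell_p$} if
\[ \|y-Ax\|_p\le\nu \quad\Longrightarrow\quad \|\Delta(y,\nu)-x\|_p\le \kappa\,\frac{\nu}{\|A\|} \]
for every $s$-sparse $x\in\mathbb{R}^N$, every $y$, and every $\nu>0$.
\end{defn}

The guarantee is uniform, so the signal and the noise may both depend on $A$. It also covers compressible signals, because a tail of norm $\sigma$ adds at most $\sigma\|A\|$ to the noise. We show that when $s$ is proportional to $N$, a polynomial-time decoder with bounded $\kappa$ exists as soon as $m\ge(2+\epsilon)s$.

\subsection{Application}
Suppose a vector $c$ from a known subspace of $\mathbb{R}^N$ is received as $c+x+e$. Here $x$ consists of arbitrarily large errors in at most $\tau N$ unknown positions, and $\|e\|_2\le\nu$. This is the error correction problem of \cite{CT,CR}. If the subspace has dimension $rN$, the Singleton bound forces $\tau\le(1-r)/2+o(1)$, even when $\nu=0$.

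Our results attain every fixed $\tau<(1-r)/2$. Take the kernel of the matrix $A$ in Theorem \ref{thm:main}(a), with $s=\lfloor\tau N\rfloor$ and $\epsilon=1-r-2\tau$. Its dimension is at least $rN$. Applying $A$ to the received vector gives $Ax+Ae$. From this we recover $x$, and hence $c$, to within $O(\nu)$ in polynomial time. The implied constant does not depend on $N$.

A second motivation in \cite{AY} is to measure images using integer arithmetic alone. The matrices in Theorem \ref{thm:main}(b) need $O(N)$ additions and no multiplications.

\subsection{Notation}
We write $\|x\|_0$ for the number of nonzero entries of $x$. The vector $x_I$ agrees with $x$ on $I$ and vanishes elsewhere. The letters $C,c$ denote positive constants, which are absolute unless stated otherwise. The inputs $y,\nu$ of a decoder are rational, while the signal is an arbitrary real vector. Polynomial time means polynomial in $N$ and in the bit length of the input. All decoders are deterministic.

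Our matrices are built from the block form
\begin{equation}\label{eq:block}
A=G\Phi=[\,G_1P\mid G_2P\mid\cdots\mid G_bP\,],\qquad \Phi=\operatorname{diag}(P,\dots,P).
\end{equation}
The common transform $P$ is deliberately far from orthogonal. Its rows decay so quickly that the image of a sparse vector is concentrated on a set of very restricted shape, wherever the original support lies. Vectors with such supports can be recovered without a logarithmic factor. The decoder does this repeatedly, and gains a constant factor in precision each time.

We may always enlarge $N$ by padding the signal with zeros. Deleting the extra columns afterwards does not increase $\kappa$.

\subsection{Main results}
The first theorem reaches the uniqueness limit.

\begin{thm}\label{thm:main}
For every $0<\epsilon<1$ there are $\kappa$ and $N_0$ such that the following hold for all $N\ge N_0$ and $1\le s\le N$.
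\begin{enumerate}
\item[(a)] There is a matrix with $N$ columns and at most $2s+\epsilon N$ rows that has a polynomial-time decoder, $(s,\kappa)$-stable in $\ell_2$. A polynomial-time random construction succeeds with probability at least $1-e^{-c(\epsilon)N}$.
\item[(b)] There is a matrix with $N$ columns and at most $2s+\epsilon N$ rows that has a polynomial-time decoder, $(s,\kappa)$-stable in $\ell_1$. Its entries lie in $\{0,1\}$, its column sums are at most $\kappa$, and it is constructed deterministically in polynomial time.
\end{enumerate}
\end{thm}

Both terms in the number of rows are necessary, even for a decoder with unlimited time.

\begin{prop}\label{prop:lower}
Let $2\le 2s\le N$. If an $m\times N$ matrix has a decoder that is $(s,\kappa)$-stable in $\ell_2$, then
\[ m\ge 2s-1+\kappa^{-2}(N-2s+1). \]
\end{prop}

When $s$ is much smaller than $N$, this shows that $m=O(s)$ forces $\kappa$ to grow with $N/s$. The next theorem shows that quasi-polynomial growth is enough.

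\begin{thm}\label{thm:tree}
For all $1\le s\le N$ there is a matrix with $N$ columns and at most $Cs$ rows that has a polynomial-time decoder, $(s,\kappa)$-stable in $\ell_2$, with
\[ \kappa\le\exp\bigl(C\log^3(2N/s)\bigr). \]
A polynomial-time random construction succeeds with probability at least $1-e^{-s}$.
\end{thm}

The logarithm can also be reduced when only $O(\log N)$ bits of precision may be lost.

\begin{cor}\label{cor:poly}
For $N\ge2$ and $1\le s\le N$ there is a matrix with $N$ columns and at most $Cs\log^{2/3}N$ rows that has a polynomial-time decoder, $(s,N^C)$-stable in $\ell_2$.
\end{cor}

The constants in Theorem \ref{thm:main}, including those in the running time, are far too large for practical use. We do not know whether Theorem \ref{thm:tree} holds with $\kappa$ polynomial in $N/s$.

\subsection{Related Work}
The block form of \cite{AY} appears with Fourier blocks in the work of Romberg and Neelamani \cite{RN}. The theory of structured restricted isometries is now very precise. For example, Burstein, Iosevich and Krause \cite{BIK} obtain the sharp order for subsampled Walsh matrices. However, every matrix with a fixed restricted isometry constant needs order $s\log(N/s)$ rows. The same lower bound holds for stable recovery in general, but its constant deteriorates as the allowed amplification grows \cite[Chapter 11]{FR}. This leaves room for our results.

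Earlier results below $s\log(N/s)$ give up either efficiency, stability or uniformity. Nonconvex $\ell_q$ minimization with $q<1$ needs fewer measurements than $\ell_1$ minimization \cite{CS}, but has no polynomial-time guarantee. Ferber, Sah, Sawhney and Zhu \cite{FSSZ} show that random sign matrices nearly attain the uniqueness limit for $N$ up to about $m^{3/2}$, without giving a decoder. Spatial coupling \cite{KMSSZ,DJM} is efficient, robust and optimal for a random signal with a known distribution. The logarithm can also be reduced for a random finite-valued signal \cite{HM}, or for one fixed signal when a large approximation factor is allowed \cite{PW}. To our knowledge, no uniform polynomial-time decoder was known with $m=O(s)$ and with $\kappa$ bounded by any function of $N/s$.

We borrow several ideas. Fitting short recurrences is the method of Prony and of Berlekamp and Massey \cite{Massey}. Lemma \ref{lem:outer} is a real version of the expander construction of Alon, Edmonds and Luby \cite{AEL}; see also \cite{GI}. That construction approaches the Singleton bound when errors occupy long blocks. Lemma \ref{lem:model} belongs to model-based compressed sensing \cite{BCDH,BD}. Indyk and Price \cite{IP} used a multiscale transform to obtain tree sparsity, and the dependence of sparse recovery on the choice of norm is studied in \cite{BIPRW}. The grid of lines in Section \ref{sec:binary} resembles the array codes of \cite{FVY}. The new ingredient is the decaying transform $P$, together with an iteration that turns arbitrary sparsity into block sparsity or tree sparsity.

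\section{Mathematical tools}

Fix positive integers $n,R$ and a rational $0<\delta\le1/10$. Put $\eta=\delta/(2R)$, so that $(1+\eta)^R\le1+\delta$. Define
\begin{equation}\label{eq:V}
\alpha_j=\frac{\eta j}{n},\qquad V=(\alpha_j^{\,t})_{0\le t<R,\ 1\le j\le n},\qquad \Lambda=(2n/\eta)^R.
\end{equation}
Coordinates in $\mathbb{R}^R$ are numbered from $0$. Note that $\|Vw\|_\infty\le\|w\|_1$.

\begin{defn}
A \emph{filter of order $\ell$} is a vector $c=(c_0,\dots,c_\ell)$ with $c_0=1$ and $\|c\|_1\le(1+\eta)^\ell$. For $f\in\mathbb{R}^R$ we put
\[ (c*f)_t=\sum_{r=0}^{\ell}c_rf_{t-r},\qquad \ell\le t<R. \]
The \emph{order} $\ord f$ is the least $\ell$ for which some filter of order $\ell$ makes all these sums vanish. We always have $\ord f\le R$.
\end{defn}

\begin{lem}\label{lem:order}
Let $f,g\in\mathbb{R}^R$, $w\in\mathbb{R}^n$ and $a,a'\in\mathbb{R}$. Then
\begin{enumerate}
\item[(a)] $\ord(af+a'g)\le\ord f+\ord g$;
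\item[(b)] $|f_t|\le\delta\|f\|_\infty$ for all $t\ge\ord f$;
\item[(c)] $\ord Vw\le\|w\|_0$.
\end{enumerate}
\end{lem}

\begin{proof}
The convolution of filters of orders $\ell$ and $\ell'$ is a filter of order $\ell+\ell'$. It annihilates every vector that either factor annihilates, which gives (a). For (b), the relation $(c*f)_t=0$ gives $|f_t|\le(\|c\|_1-1)\|f\|_\infty$. Column $j$ of $V$ is annihilated by $(1,-\alpha_j)$, so (c) follows from (a).
\end{proof}

\begin{example}
Take $n=R=3$. A $1$-sparse vector is sent to a multiple of $(1,\alpha_j,\alpha_j^2)$, which is close to the first axis. Two entries can cancel the first coordinate:
\[ V(1,-1,0)^{\mathsf T}=(\alpha_1-\alpha_2)\,(0,\,1,\,\alpha_1+\alpha_2)^{\mathsf T}. \]
The image is then small, but its direction is still close to the plane of the first two axes.
\end{example}

The next lemma fits a vector of low order to noisy data. Its error bound does not involve the condition number of $V$, and this is essential for the iteration.

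\begin{lem}\label{lem:fit}
Given $u\in\mathbb{Q}^R$ and a rational $\theta>0$, one can compute in polynomial time an integer $\hat\ell\le R$, a filter $c$ of order $\hat\ell$, and a vector $\hat u$, such that
\begin{enumerate}
\item[(a)] $|(c*u)_t|\le2\theta$ for $\hat\ell\le t<R$, $\ \ord\hat u\le\hat\ell$, and $\|\hat u-u\|_\infty\le3\theta$;
\item[(b)] $\hat\ell\le\ord f$ for every $f$ with $\|f-u\|_\infty\le\theta$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\hat\ell$ be the least order of a filter $c$ with $|(c*u)_t|\le2\theta$ for all $\hat\ell\le t<R$. Each order is tested by a linear program, and order $R$ is feasible. If $f$ is as in (b), then a filter of order $\ord f$ that annihilates $f$ is feasible, since $(1+\delta)\theta\le2\theta$. This proves (b).

Put $\hat u_t=u_t$ for $t<\hat\ell$, and define the later entries by $(c*\hat u)_t=0$. Then
\[ |u_t-\hat u_t|\le2\theta+\delta\|u-\hat u\|_\infty \]
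for every $t$. Hence $\|u-\hat u\|_\infty\le2\theta/(1-\delta)\le3\theta$.
\end{proof}

For Theorem \ref{thm:tree} we also need a quantitative form of Prony's method.

\begin{lem}\label{lem:prony}
In the setting of Lemma \ref{lem:fit}, let $I\subseteq\{1,\dots,n\}$. One can compute in polynomial time a vector $z$, supported in $I$ and with $\|z\|_0\le\hat\ell$, that has the following property. If $w$ is supported in $I$, $\|w\|_0\le R/2$ and $\|Vw-u\|_\infty\le\theta$, then $\|z-w\|_1\le9\Lambda^3\theta$.
\end{lem}

\begin{proof}
The coefficients of a Lagrange polynomial on $\ell$ of the nodes $\alpha_j$ have $\ell_1$ norm at most $(2n/\eta)^{\ell-1}$. So if $v$ is supported in a set of size $\ell\le R$, then
\begin{equation}\label{eq:lagrange}
\|v\|_1\le\Lambda\max_{t<\ell}|(Vv)_t|.
\end{equation}
Consider the monic polynomial $q(a)=\sum_rc_ra^{\hat\ell-r}$ and the set
\[ T=\{j\in I: |q(\alpha_j)|<(\eta/2n)^{\hat\ell}\}. \]
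For each $j\in T$, some root of $q$ is at distance less than $\eta/2n$ from $\alpha_j$. No root is this close to two nodes, so $|T|\le\hat\ell$. Let $z$ be the vector supported in $T$ with $(Vz)_t=u_t$ for $t<|T|$.

Now let $w$ be as in the statement, and put $\ell=\|w\|_0$. Then $\hat\ell\le\ell\le R/2$. Define $v_j=q(\alpha_j)w_j$. For $t<\ell$,
\[ |(Vv)_t|=|(c*Vw)_{t+\hat\ell}|\le2\theta+(1+\delta)\theta\le4\theta. \]
By \eqref{eq:lagrange}, $\|v\|_1\le4\Lambda\theta$, and therefore $\|w_{I\setminus T}\|_1\le4\Lambda^2\theta$. The first $|T|$ coordinates of $V(z-w_T)$ are thus bounded by $5\Lambda^2\theta$. A second use of \eqref{eq:lagrange} gives $\|z-w_T\|_1\le5\Lambda^3\theta$.
\end{proof}

We next recall two known recovery results. We include the short proof of the first, following \cite{BCDH,BD}.

\begin{lem}\label{lem:model}
Let $\mathcal M$ be a family of subsets of $\{1,\dots,M\}$, each of size at most $k$. Assume that a member of maximum total weight can be found in polynomial time for any nonnegative weights. Let $m\ge C(k+\log|\mathcal M|)$ be a perfect square, and let $G\in\mathbb{R}^{m\times M}$ have independent uniform entries $\pm m^{-1/2}$. With probability at least $1-e^{-cm}$, we have $\|G\|\le C(1+\sqrt{M/m})$ and the following holds. From $y$ and $\nu$ one can compute in polynomial time a vector within $7\nu$, in $\ell_2$, of every $v$ that is supported in a member of $\mathcal M$ and satisfies $\|y-Gv\|_2\le\nu$.
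\end{lem}

\begin{proof}
The norm bound is standard. By \cite[Lemma 5.1]{BDDW} and a union bound, the column submatrix $G_\Omega$ satisfies $\|G_\Omega^{\mathsf T}G_\Omega-\mathrm{Id}\|\le1/4$ for every union $\Omega$ of three members of $\mathcal M$.

Start from $v^0=0$. Form $a=v^i+G^{\mathsf T}(y-Gv^i)$, and let $v^{i+1}$ be a nearest vector to $a$ that is supported in a member of $\mathcal M$. Choose $\Omega$ to contain the supports of $v$, $v^i$ and $v^{i+1}$. Then $\|v^{i+1}-a_\Omega\|_2\le\|v-a_\Omega\|_2$, so
\[ \|v^{i+1}-v\|_2\le2\|v-a_\Omega\|_2\le\tfrac12\|v^i-v\|_2+3\nu. \]
Since $\|v\|_2\le2(\|y\|_2+\nu)$, it takes $O(\log(2+\|y\|_2/\nu))$ steps to reach error $7\nu$.
\end{proof}

\begin{lem}[\cite{BGIKS}; {\cite[Theorem 13.10]{FR}}]\label{lem:expander}
Let $H$ be a $0/1$ matrix with $D$ ones in each column. Suppose that for all $j\le2k$, the supports of any $j$ columns cover at least $\frac67Dj$ rows. If $v$ is $k$-sparse and $\|y-Hv\|_1\le\nu$, then any minimizer of $\|z\|_1$ subject to $\|y-Hz\|_1\le\nu$ satisfies $\|z-v\|_1\le C\nu$.
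\end{lem}

The last tool reduces stable decoding to a single refinement step. In it, all norms are $\ell_p$ norms.

\begin{lem}\label{lem:refine}
Let $A=G\Phi$, where the rational matrix $\Phi$ has a rational left inverse $\Psi$, and let $\gamma>0$ be rational. Suppose that a polynomial-time procedure maps $(y,u,E)$ to $u'$ in such a way that, for every $s$-sparse $x$,
\begin{equation}\label{eq:refine}
\|u-\Phi x\|\le E,\quad\|y-Ax\|\le\gamma E\quad\Longrightarrow\quad\|u'-\Phi x\|\le E/4.
\end{equation}
Then $A$ has a polynomial-time $(s,\kappa)$-stable decoder with $\kappa=\|A\|\|\Psi\|/\gamma$.
\end{lem}

\begin{proof}
Suppose first that a bound $E_0\ge\|\Phi x\|$ is known. Start with $u=0$ and $E=E_0$. While $\gamma E\ge\nu$, replace $u$ by $u'$, round its $M$ coordinates to multiples of $E/(4M)$, and halve $E$. The inequality $\|u-\Phi x\|\le E$ is preserved. At the end $\|u-\Phi x\|\le\nu/\gamma$, and we output $\Psi u$.

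To find a valid $E_0$, consider a run on the input $y=0$, with a noise bound $\nu'>\|Ax\|$ and a sufficiently large starting bound. The same run is valid for the signal $x$ and for the signal $0$, so $\|\Phi x\|\le2\nu'/\gamma$. Hence $\|\Phi x\|\le2\|Ax\|/\gamma$. For the actual input we may therefore take $E_0=2(\|y\|_1+\nu)/\gamma$. There are $O(\log(2+\|y\|_1/\nu))$ rounds, and the rounding keeps all bit lengths polynomial.
\end{proof}

\section{Proof of recovery at the uniqueness limit (Theorem \ref{thm:main})}

We treat $p=1$ and $p=2$ together. Fix $\beta=1/\lceil20/\epsilon\rceil$.

\subsection{The scramblers}
Divide the coordinates into \emph{cells} of $d$ consecutive coordinates. We construct a matrix that spends about one measurement on each coordinate of a cell that the decoder has marked, and about two on each coordinate of any other nonzero cell.

\begin{lem}\label{lem:outer}
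There are integers $d$ and $\kappa_1$, depending only on $\beta$, such that the following holds when $N/d$ is a sufficiently large perfect square and $0\le k\le6N$. There is a matrix $G$ with $N$ columns, at most $k+3\beta N$ rows and $\|G\|\le\kappa_1$, together with a polynomial-time algorithm whose input is $y$, $\nu$ and a set $\mathcal E$ of cells. Suppose that $\|y-Gv\|_p\le\nu$ and
\[ d\,(|\mathcal E|+2|\mathcal F|)\le k, \]
where $\mathcal F$ is the set of cells outside $\mathcal E$ on which $v$ is not identically zero. Then the output is within $\kappa_1\nu$ of $v$ in $\ell_p$.

For $p=2$, the construction is random and fails with probability at most $e^{-c(\beta)N}$. For $p=1$, it is deterministic and $G$ has nonnegative integer entries.
\end{lem}

\begin{proof}
Constants in this proof may depend on $\beta$. We first choose $\sigma>0$ and a matrix $H$ with at most $\beta N$ rows and $\|H\|\le C$, from which $\sigma N$-sparse vectors are recovered in polynomial time with error at most $C$ times the noise bound. For $p=2$, apply Lemma \ref{lem:model} to all sets of size at most $\sigma N$. For $p=1$, apply Lemma \ref{lem:expander} to the explicit lossless expanders of \cite{CRVW}. For every fixed ratio of rows to columns, these have bounded $D$ and satisfy the hypothesis of that lemma for all sets up to a linear size.

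Put $M=N/d$. Choose a $d$-regular bipartite multigraph with $M$ vertices on each side, such that $d\ge1/\beta$ and the normalized second singular value is at most $\beta\sqrt\sigma$. The double cover of a fixed power of the Margulis--Gabber--Galil graph has these properties for every square $M$ \cite[Section 8]{HLW}. Identify the left vertices with the cells, and the $d$ edges at a cell with its coordinates. Call the right vertices \emph{checks}. Let
\[ h=\lceil(k/N+\beta)d\rceil,\qquad U=(i^t)_{0\le t<h,\ 1\le i\le d}. \]
Each check applies $U$ to the coordinates on its $d$ edges. The matrix $G$ consists of these $hM$ rows and the rows of $H$. It has bounded norm and at most $k+3\beta N$ rows.

Give a cell weight $1$ if it lies in $\mathcal E$, weight $2$ if it lies in $\mathcal F$, and weight $0$ otherwise. These weights have mean at most $k/N$ and variance at most $1$. Call a check \emph{bad} if the weights on its edges sum to more than $h$. At a bad check, the average weight exceeds the mean by at least $\beta$. By the singular value bound and Chebyshev's inequality, there are at most $\sigma M$ bad checks.

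At a given check, let $J$ be the set of edges that come from $\mathcal E$. If $|J|>h$, return zero. Otherwise, consider the vectors in $\mathbb{R}^d$ with at most $(h-|J|)/2$ nonzero entries outside $J$, and return one whose image under $U$ is nearest to the data. This requires a bounded number of least squares problems. If the check is not bad, the restriction of $v$ is among the competitors. It differs from the returned vector in at most $h$ positions, and any $\min(h,d)$ columns of $U$ are independent. So the local error is at most $C$ times the local noise.

Assemble the local outputs into $z\in\mathbb{R}^N$. Then $v-z=w+w'$, where $w$ is supported on the at most $\sigma N$ edges at bad checks, and $\|w'\|_p\le C\nu$. Subtracting $Hz$ from the remaining measurements gives $Hw$ with noise at most $C\nu$. We recover $w$ to within $C\nu$ and add the result to $z$.
\end{proof}

\subsection{The refinement step}
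Put $n=R=d/\beta$, so that a block of $n$ coordinates consists of $1/\beta$ cells. Pad the signal to a length $N'=dq^2\le2N$, where $q$ is a multiple of $1/\beta$. There are $b=N'/n$ blocks. Let $G$ be given by Lemma \ref{lem:outer} in dimension $N'$, with $k=2s+4\beta N'$. It has at most $2s+14\beta N$ rows. Now choose
\[ \gamma=\frac1{8\kappa_1},\qquad \delta=\frac{\beta}{128\,\kappa_1^2\,n}, \]
and take $P=V$ in \eqref{eq:block}. Then $\Phi$ is invertible, and the norms of $\Phi$ and $\Phi^{-1}$ depend only on $\epsilon$. By Lemma \ref{lem:refine}, it suffices to establish \eqref{eq:refine}.

Given $(y,u,E)$, choose a rational $\theta$ with $E\le(\beta b)^{1/p}\theta\le2E$. Apply Lemma \ref{lem:fit} to each block $u^i$ of $u$, obtaining $\hat\ell_i$ and $\hat u^i$. Let $\hat u$ be the concatenation of the $\hat u^i$. In block $i$, mark the cells that meet its first $2\hat\ell_i$ coordinates. Let $\mathcal E$ be the set of marked cells.

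For the analysis, let $x$ satisfy the hypotheses of \eqref{eq:refine}. Write $x^i$ for its blocks and $\ell_i=\|x^i\|_0$. Call block $i$ \emph{regular} if $\|u^i-Vx^i\|_\infty\le\theta$. At most $(E/\theta)^p\le\beta b$ blocks are irregular. In a regular block, Lemmas \ref{lem:order} and \ref{lem:fit} give
\[ \hat\ell_i\le\ell_i,\qquad\|Vx^i-\hat u^i\|_\infty\le4\theta,\qquad\ord(Vx^i-\hat u^i)\le\ell_i+\hat\ell_i. \]
Write $\Phi x-\hat u=v+r$, where $v$ keeps all coordinates of the irregular blocks and the first $\ell_i+\hat\ell_i$ coordinates of each regular block. By Lemma \ref{lem:order}(b), $\|r\|_\infty\le4\delta\theta$. Hence
\begin{equation}\label{eq:rem}
\|r\|_p\le4\delta\theta(nb)^{1/p}\le\frac{8\delta nE}{\beta}=\frac{E}{16\kappa_1^2}.
\end{equation}

We claim that a regular block contributes at most $2\ell_i+2d$ to $d(|\mathcal E|+2|\mathcal F|)$. Let $a_i$ be the number of coordinates in its marked cells. If the block contains no cell of $\mathcal F$, its contribution is $a_i\le2\hat\ell_i+d$. Otherwise, not all of its cells are marked, so $a_i\ge2\hat\ell_i$. Its cells in $\mathcal E\cup\mathcal F$ cover at most $\ell_i+\hat\ell_i+d$ coordinates, and its contribution is at most
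\[ 2(\ell_i+\hat\ell_i+d)-a_i\le2\ell_i+2d. \]
This proves the claim. An irregular block contributes at most $2n$. Therefore
\[ d(|\mathcal E|+2|\mathcal F|)\le2s+2db+2n\beta b=2s+4\beta N'=k. \]

By \eqref{eq:rem}, the vector $y-G\hat u$ differs from $Gv$ by at most $\gamma E+\kappa_1\|r\|_p\le3E/(16\kappa_1)$. Run the algorithm of Lemma \ref{lem:outer} on this vector, with this noise bound and the set $\mathcal E$. It returns $\hat v$ with $\|\hat v-v\|_p\le3E/16$. The vector $u'=\hat u+\hat v$ then satisfies
\[ \|u'-\Phi x\|_p\le\|\hat v-v\|_p+\|r\|_p\le E/4. \]
This proves \eqref{eq:refine}, and with it part (a). For part (b), it remains to make the entries binary.

\subsection{Binary entries}\label{sec:binary}
Let $p=1$. A fixed multiple $S$ of $G\Phi$ has nonnegative integer entries and column sums at most an integer $Q=Q(\epsilon)$. We shall write $S=BA'$, where $A'$ has entries in $\{0,1\}$.

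Put $g=Q/\beta$. After adding fewer than $g^Q$ zero rows, divide the rows of $S$ into groups, each indexed by the grid $\{1,\dots,g\}^Q$. The matrix $A'$ has one row for each grid point and one for each axis-parallel line. A grid has $Qg^{Q-1}=\beta g^Q$ lines. So for large $N$, the number of rows of $A'$ is at most
\[ (1+\beta)(2s+14\beta N+g^Q)\le2s+\epsilon N. \]
The column of $B$ indexed by a line $\Gamma$ is the indicator $\mathbf 1_\Gamma$. The column indexed by a point $a$ is $-\mathbf 1_{\{a\}}$.

Write a given column of $S$ as $\sum_i\mathbf 1_{\{a_i\}}$, using at most $Q$ points and allowing repetitions. Choose lines $\Gamma_i\ni a_i$ one at a time, so that the sets $\Gamma_i\setminus\{a_i\}$ are pairwise disjoint. An earlier line excludes at most one of the $Q$ directions at $a_i$. Indeed, if it passes through $a_i$, it excludes only its own direction. If it does not, it contains at most one point that differs from $a_i$ in exactly one coordinate. So the choice is always possible, and the chosen lines are distinct because $g\ge3$.

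In the corresponding column of $A'$, place ones at the lines $\Gamma_i$ and at the points of the sets $\Gamma_i\setminus\{a_i\}$. Then $BA'=S$, $\|A'\|\le Qg$ and $\|B\|\le g$. If $\|y-A'x\|_1\le\nu$, then $\|By-Sx\|_1\le g\nu$, and we apply the decoder for $S$. This completes the proof of Theorem \ref{thm:main}. \qed

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Scale the matrix so that $\|A\|=1$. Write a $2s$-sparse vector as $w=x-x'$, with $x$ and $x'$ both $s$-sparse. Decoding inputs arbitrarily close to $A(x+x')/2$ shows that $\|w\|_2\le\kappa\|Aw\|_2$. In particular, the first $2s-1$ columns are independent. Let $\Pi$ project onto the orthogonal complement of their span. Every other column $a_j$ satisfies $\|\Pi a_j\|_2\ge1/\kappa$. Hence
\[ \kappa^{-2}(N-2s+1)\le\operatorname{tr}(\Pi AA^{\mathsf T}\Pi)\le m-2s+1. \qedhere \]
\end{proof}

\section{Proof of recovery at every sparsity (Theorem \ref{thm:tree})}

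The square matrix $V$ loses at least one bit of precision for each coordinate in a block, which is too much when the blocks are long. We now use only logarithmically many moments, but take them on every dyadic interval.

Let $n=2^L$, where $L\ge1$ is the least integer with $2^L\ge N/s$. Pad the signal to $b=s$ blocks of length $n$. Use \eqref{eq:V} with $R=2L$ and a value of $\delta$ chosen below, and put
\[ \lambda=\frac{\delta}{20\Lambda^3},\qquad n'=(2n-1)R. \]
The dyadic intervals $I\subseteq\{1,\dots,n\}$ form a binary tree, whose root has depth $0$. Define $P:\mathbb{R}^n\to\mathbb{R}^{n'}$ to have one component in $\mathbb{R}^R$ for each interval, namely
\[ (Pw)^I=\lambda^{\dep I}\,Vw_I. \]
We arrange the coordinates $(I,t)$ in a tree as well. The parent of $(I,t)$ is $(I,t-1)$ if $t\ge1$. The parent of $(I,0)$ is $(I^+,0)$, where $I^+$ is the parent of $I$. Each vertex has at most three children. A \emph{rooted subtree} is a set of vertices that is closed under taking parents.

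\begin{prop}\label{prop:predict}
From $u\in\mathbb{Q}^{n'}$ and a rational $\tau>0$, one can compute in polynomial time a vector $\pi$ with the following property. For every $w$ with $\|Pw-u\|_\infty\le\tau$, there is a rooted subtree with at most $1+26\|w\|_0$ vertices, outside which all entries of $Pw-\pi$ have modulus at most $11\delta\tau$.
\end{prop}

\begin{proof}
Apply Lemmas \ref{lem:fit} and \ref{lem:prony} to each component $u^I$, with $\theta=2\tau$ and the set $I$. Denote the outputs by $\hat\ell_I$, $\hat u^I$ and $z^I$. At the root, put $\pi^I=\hat u^I$. For each interval $I$ that is not a leaf, define $\pi$ on its two children as follows.

\smallskip
\emph{Rule 1.} Suppose that $\lambda\|Vz^I-u^I\|_\infty\le\delta\tau$, and that both children $J$ satisfy $\|\lambda V(z^I)_J-u^J\|_\infty\le2\tau$. Then put $\pi^J=\lambda V(z^I)_J$ for both children.

\emph{Rule 2.} Otherwise, select a child $J$ for which $\hat\ell_J$ is smallest. Put $\pi^J=\hat u^J$, and assign $\lambda u^I-\hat u^J$ to the other child.

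\smallskip
Fix $w$ as in the statement. Write $f=Pw$, $e=f-\pi$, $\ell_I=\|w_I\|_0$ and $\ell=\|w\|_0$. For every $I$,
\[ \hat\ell_I\le\ord f^I\le\min(\ell_I,R),\qquad\|f^I-\hat u^I\|_\infty\le7\tau. \]
By Lemma \ref{lem:order}, the error at the root is at most $7\delta\tau$ in all coordinates $t\ge2\ell$. If $J$ and $J'$ are the children of $I$, then $f^J+f^{J'}=\lambda f^I$. Under either rule, this gives
\begin{equation}\label{eq:siblings}
\|e^J+e^{J'}\|_\infty\le2\delta\tau.
\end{equation}
Call $I$ \emph{light} if $\ell_I\le L$, and \emph{heavy} otherwise. All leaves are light.

\smallskip
\emph{Children of a light interval.} Lemma \ref{lem:prony} gives
\[ \|z^I-\lambda^{\dep I}w_I\|_1\le18\Lambda^3\tau. \]
By the choice of $\lambda$, Rule 1 applies, and both children satisfy $\|e^J\|_\infty\le\delta\tau$.

\smallskip
\emph{Children of a heavy interval.} Name the children so that $\ell_J\ge\ell_{J'}$, and call $J$ the \emph{main} child. Put
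\[ \mu_I=\min(\ell_{J'},R),\qquad a_I=\hat\ell_I-\hat\ell_J+3\mu_I. \]
The vector $g=\lambda\hat u^I-f^{J'}$ satisfies
\[ \ord g\le\hat\ell_I+\mu_I,\qquad\|g-f^J\|_\infty\le7\lambda\tau\le\delta\tau. \]
In particular $\|g-u^J\|_\infty\le2\tau$, so Lemma \ref{lem:fit}(b) gives $\hat\ell_J\le\hat\ell_I+\mu_I$. Thus $a_I\ge2\mu_I$. We claim that
\begin{equation}\label{eq:claim}
|e^J_t|,\ |e^{J'}_t|\le11\delta\tau\qquad\text{for all }t\ge a_I.
\end{equation}
By \eqref{eq:siblings}, it suffices to prove the bound $9\delta\tau$ for one child. In each of the three possible cases, this follows from Lemma \ref{lem:order}(b).
\begin{itemize}
\item Suppose that Rule 1 applies. Lemma \ref{lem:fit}(b) gives $\hat\ell_J\le\|(z^I)_J\|_0$, so $\|(z^I)_{J'}\|_0\le\hat\ell_I-\hat\ell_J$. Hence $\ord e^{J'}\le a_I$, and $\|e^{J'}\|_\infty\le3\tau$.
\item Suppose that Rule 2 selects $J'$. Then $\ord e^{J'}\le2\mu_I\le a_I$, and $\|e^{J'}\|_\infty\le7\tau$.
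\item Suppose that Rule 2 selects $J$. Then $\hat\ell_J\le\hat\ell_{J'}\le\mu_I$. The vector $g-\hat u^J$ has order at most $\hat\ell_I+\mu_I+\hat\ell_J\le a_I$ and sup norm at most $8\tau$. It differs from $e^J$ by at most $\delta\tau$.
\end{itemize}
This proves \eqref{eq:claim}.

\smallskip
\emph{Counting.} There are at most $\ell/L$ heavy intervals at each of the depths $0,\dots,L-1$, hence at most $\ell$ in all. Partition them into maximal chains in which each interval is the main child of the preceding one. The last interval of a chain has no heavy child. The last intervals are therefore disjoint, and there are at most $\ell/L$ chains.

Along a chain, the terms $\hat\ell_I-\hat\ell_J$ telescope to at most $R=2L$. Their total over all heavy $I$ is at most $2\ell$. Next consider $\sum\mu_I$. The light children of heavy intervals are disjoint, so the terms with $J'$ light sum to at most $\ell$. Each heavy $J'$ starts a chain, so the other terms sum to at most $2\ell$. Altogether,
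\[ \sum_{I\text{ heavy}}a_I\le2\ell+3\cdot3\ell=11\ell. \]
Take the coordinates $t\le2\ell$ at the root, and the coordinates $t\le a_I$ at both children of every heavy $I$. They form a rooted subtree, because the parent of a heavy interval is heavy. Its size is at most $1+2\ell+2(\ell+11\ell)=1+26\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tree}]
The $sn'$ coordinates of $\Phi x$ form a forest of $s$ trees. Let $\mathcal M$ be the family of unions of rooted subtrees with at most $k=28s$ vertices in total. A member is specified by $s$ bits that record its roots, followed by three bits per vertex that record its children. So $|\mathcal M|\le2^{s+3k}$. A member of maximum weight is found by dynamic programming, as in \cite{CaT}: one computes the best subtree of each size below each vertex.

Let $G$ be given by Lemma \ref{lem:model}, with $m$ between two sufficiently large constant multiples of $s$. Then $\|G\|\le C_1n'$ for an absolute integer constant $C_1\ge1$. Choose
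\[ \gamma=\frac1{100},\qquad\delta=\frac1{2200\,C_1(n')^2}. \]

We verify \eqref{eq:refine}. Choose a rational $\tau$ with $E\le\tau\sqrt{s/n'}\le2E$. Apply Proposition \ref{prop:predict} to each block of $u$, and let $\pi$ be the concatenation of the outputs. At most $s/n'$ blocks of $u-\Phi x$ have sup norm greater than $\tau$. These blocks contain at most $s$ coordinates in total. The subtrees for the other blocks contain at most $27s$ coordinates. Therefore $\Phi x-\pi=v+r$, where $v$ is supported in a member of $\mathcal M$ and
\[ \|r\|_2\le11\delta\tau\sqrt{sn'}\le22\delta n'E=\frac{E}{100\,C_1n'}. \]
It follows that $\|y-G\pi-Gv\|_2\le2E/100$. Lemma \ref{lem:model} gives $\hat v$ with $\|\hat v-v\|_2\le14E/100$, and $u'=\pi+\hat v$ satisfies \eqref{eq:refine}.

Reading the coordinate $t=0$ at each leaf gives a left inverse $\Psi$ of $\Phi$ with $\|\Psi\|=\lambda^{-L}$. The entries of $P$ are at most $1$, so $\|\Phi\|\le\sqrt{nn'}$. Finally, $\log(1/\delta)=O(L)$, and hence $\log(1/\lambda)=O(L^2)$. Lemma \ref{lem:refine} now gives
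\[ \kappa\le100\,C_1n'\sqrt{nn'}\,\lambda^{-L}=\exp(O(L^3)). \]
Since $L\le\log_2(2N/s)$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
Put
\[ K=2^{16+\lceil\log^{1/3}N\rceil},\qquad D=\lceil42\log N/\log K\rceil=O(\log^{2/3}N). \]
Let $H$ have $N$ columns and $D$ groups of $Ks$ rows. In each group, every column has a single one, placed uniformly and independently. Reveal the ones in $j\le2s$ given columns in turn. Each falls in an occupied row with conditional probability at most $2/K$. So these columns cover fewer than $\frac67Dj$ rows with probability at most
\[ 2^{Dj}(2/K)^{Dj/7}\le K^{-Dj/14}\le N^{-3j}. \]
By a union bound, $H$ satisfies the hypothesis of Lemma \ref{lem:expander} for $k=s$ with probability at least $2/3$.

Let $A_1$ be given by Theorem \ref{thm:tree} for sparsity $Ds$ in dimension $DKs$. Its amplification is at most $\exp(C\log^3(2K))=N^{O(1)}$. The matrix $A=A_1H$ has $O(Ds)$ rows. Since $Hx$ is $Ds$-sparse, the decoder for $A_1$ recovers it with error $N^{O(1)}\nu/\|A_1\|$ in $\ell_2$, and hence in $\ell_1$. Lemma \ref{lem:expander} then recovers $x$ with an error of the same form. Since $\|A\|\le\sqrt{DN}\,\|A_1\|$, the corollary follows.
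\end{proof}

\end{document}
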